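# Inelastic Shocks via a First Order Dissipative Dynamical System: When Moreau's Impact Problem Has a Solution

Claude

*Autonomous unpublished manuscript*

We consider a point mass driven by a time-dependent force in a subset of $\mathbb R^d$ defined by finitely many $C^2$ inequalities with linearly independent active gradients. We prove that the vanishing-damping limits of the inertial system with Hessian-driven damping, and of its proximal discretization, obey Moreau's inelastic shock law for all data if and only if no two faces meet at an obtuse angle. The obstruction lies in the law itself. At every obtuse edge there is a $C^\infty$ force for which Moreau's problem, started from rest, has no solution on any time interval. Thus Paoli's sufficient condition for existence is also necessary. Nonexistence occurs already in a planar wedge, and for three rigid discs. Without any angle condition, the subsequential limits still solve the equation of motion and lose kinetic energy at every shock.

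*Keywords:* Hessian-driven damping; proximal methods; unilateral constraints; inelastic shocks; nonexistence

*2020 Mathematics Subject Classification:* Primary 34A60, 70F35; Secondary 49J53, 65L20

## 1. Introduction and preliminaries

In what follows, $\mathbb R^d$ carries its Euclidean structure and
$$C=\{x\in\mathbb R^d:\ g_i(x)\ge0,\ i=1,\dots,m\},\qquad I(x)=\{i:\ g_i(x)=0\}.$$
Our standing assumption is that the $g_i$ are of class $C^2$ and that, at every $x\in C$, the gradients $\nabla g_i(x)$, $i\in I(x)$, are linearly independent. The tangent cone is $T_C(x)=\{v:\langle\nabla g_i(x),v\rangle\ge0,\ i\in I(x)\}$, its polar is $N_C(x)$, and $P_S$ denotes the metric projection onto a closed set $S$.

The *data* are $\tau>0$, $x_0\in C$, $v_0\in T_C(x_0)$ and $f\in L^1(0,\tau;\mathbb R^d)$. A *motion* is a Lipschitz map $x:[0,\tau]\to C$ whose derivative has bounded variation, such that $x(0)=x_0$, $x'(0+)=v_0$ and
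$$x''=f+\sum_i\nabla g_i(x)\,\mu_i\quad\text{on }(0,\tau).\tag{1}$$
Here $\mu_i$ is a finite nonnegative measure carried by $\{t:g_i(x(t))=0\}$. Moreau's problem of frictionless inelastic shocks [11] reads
$$(\mathcal P)\qquad\text{Find a motion such that }\ x'(t+)=P_{T_C(x(t))}\,x'(t-)\ \text{ for all }t\in(0,\tau).$$
We approach it through the first order dissipative system
$$\left[\begin{array}{l}x'(t)+N_C(x(t))\ni y(t),\\ y'(t)=f(t)+\beta^{-1}(x'(t)-y(t)),\\ x(0)=x_0,\quad y(0)=v_0,\end{array}\right.\tag{2}$$
where $\beta>0$. Up to a linear change of variables, this is the first order form, due to Alvarez, Attouch, Bolte and Redont [1], of the equation $x''+\beta\nabla^2\phi(x)x'+\nabla\phi(x)=f$, with $\phi$ the indicator function of $C$. Maingé and Moudafi [9] built a proximal method on that form and pointed to shocks as an application. Attouch, Maingé and Redont [2] developed the application for nonsmooth convex potentials and fixed $\beta$. The question we address is whether Moreau's dynamics is recovered as $\beta\to0$.

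This question is tied to the existence theory for $(\mathcal P)$. Monteiro Marques [10] proved existence for a single constraint. Ballard [3] proved existence and uniqueness for several constraints when all data are analytic. For $C^\infty$ forces, uniqueness can fail [3, 15]. Paoli [12, 13] proved continuous dependence results and existence for several constraints under the angle condition
$$\langle\nabla g_i(x),\nabla g_j(x)\rangle\le0\qquad\text{for all distinct }i,j\in I(x),\tag{3}$$
which says that the faces through $x$ meet at angles of at most $\pi/2$. Paoli and Schatzman [14] obtained Moreau's law from an overdamped penalization for force-free motion in a planar wedge, when the first impact is not at the vertex. It is well known that solutions depend discontinuously on the data at an obtuse corner, but this alone does not prevent existence. Indeed, existence has been stated without an angle condition in [4, 5].

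Along with (2), we study the following scheme, where $\tau/h\in\mathbb N$, $0<h\le\beta$ and $\gamma=h/\beta$:
$$\left[\begin{array}{l}\text{Initialization: }x_0\text{ and }y_0=v_0.\\ \text{Step 1: }\ x_{n+1}\in P_C(x_n+hy_n).\\ \text{Step 2: }\ y_{n+1}=(1-\gamma)y_n+\gamma\,\dfrac{x_{n+1}-x_n}{h}+\displaystyle\int_{nh}^{(n+1)h}f.\end{array}\right.\tag{4}$$
For convex $C$ and $f=0$, this is the dissipative proximal method of [9] with $A=N_C$, $\mu=0$, $\alpha=-\gamma$ and $\theta_n=1$, after a linear change of the auxiliary variable.

The aim of this paper is to determine, under the standing assumption, exactly when these approximations yield Moreau's law and when $(\mathcal P)$ is solvable for all data. In Section 2 we show that (2) and (4) always have subsequential limits as $\beta\to0$. These limits are motions, each of their shocks dissipates energy, and they obey Moreau's law at every point where (3) holds.

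Section 3 contains the main result. If (3) fails at even one point of $C$, there are a state of rest and a $C^\infty$ force for which $(\mathcal P)$ has no solution, however small $\tau$ is. The force may be taken in any Gevrey class of order greater than one, so analyticity in Ballard's existence theorem cannot be relaxed to such a class. The conclusion persists if Moreau's law is replaced on the edge by any continuous, positively homogeneous inelastic law, as defined in Section 3. Since a fixed convex wedge is covered, the assertions of [4, 5] about the shock law, as we understand their hypotheses, need an additional assumption. The existence of motions in the sense of (1) is not affected.

Throughout, $K$ denotes constants that may change from line to line.

## 2. The Vanishing Damping Limit

We first collect the properties shared by (2) and (4). The iterates $x_n$ are identified with their piecewise affine interpolant.

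**Lemma 2.1.** *For every $\beta>0$, system (2) has an absolutely continuous solution. Moreover, consider a sequence of solutions $x$ of (2), or of (4), with fixed data and $\beta\to0$. There are a constant $M$ and numbers $\varepsilon\to0$ with the following property. To each term far enough in the sequence one can attach an absolutely continuous $y$ with $y(0)=v_0$ and bounded measurable functions $\xi(t)\in C$, $b(t)\in[0,\beta]$, $\lambda(t)\in\mathbb R^m_+$ such that, with $R=\sum_i\lambda_i\nabla g_i(\xi)$, almost everywhere*
$$y'=f+R,\qquad|x'-y-bR|\le\varepsilon,\qquad|x-\xi|\le\varepsilon,\qquad|x'|+|y|\le M,\tag{5}$$
$$\lambda_i>0\ \Longrightarrow\ g_i(\xi)=0\ \text{ and }\ \langle\nabla g_i(\xi),x'\rangle\le\varepsilon.\tag{6}$$

*Proof.* By linear independence and compactness, for $\xi$ in a bounded part of $C$ we have
$$\sum_{i\in I(\xi)}|\nu_i|\le K\Big|\sum_{i\in I(\xi)}\nu_i\nabla g_i(\xi)\Big|\qquad\text{for all }\nu.\tag{7}$$

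For a solution of (2), take $\xi=x$, $b=\beta$ and $R=(x'-y)/\beta\in-N_C(x)$, which determines $\lambda$. Almost everywhere on $\{g_i(x)=0\}$ we have $\langle\nabla g_i(x),x'\rangle=0$. This gives (6) and $\langle R,x'\rangle=0$. Hence $|x'|\le|y|$ and $\langle y,R\rangle=-\beta|R|^2$, so that $|y|\le|v_0|+\|f\|_{L^1}$.

For (4), put $w_n=(x_{n+1}-x_n)/h$, $r_n=w_n-y_n$ and $M_0=|v_0|+\|f\|_{L^1}+1$. Suppose that $|y_k|\le M_0$ for $k\le n$. Since $x_k\in C$, Step 1 gives $|r_k|\le|y_k|$. Thus $|w_k|\le2M_0$, and $x_0,\dots,x_{n+1}$ lie in a fixed ball. The optimality condition for the projection is
$$r_k=\sum_{i\in I(x_{k+1})}\nu_{i,k}\nabla g_i(x_{k+1}),\qquad\nu_{i,k}\ge0.$$
For $i\in I(x_{k+1})$, Taylor's formula and $g_i(x_k)\ge0$ give $\langle\nabla g_i(x_{k+1}),w_k\rangle\le Kh$. By (7), $\langle r_k,w_k\rangle\le Kh|r_k|$. As $\gamma\le1$, we obtain
$$|y_k+\gamma r_k|^2=|y_k|^2+2\gamma\langle r_k,w_k\rangle-\gamma(2-\gamma)|r_k|^2\le|y_k|^2+K^2h^2.$$
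It follows that $|y_{n+1}|\le(|v_0|^2+K^2\tau h)^{1/2}+\|f\|_{L^1}\le M_0$ for small $h$. By induction, these bounds hold for all $n$. On $[nh,(n+1)h)$, set
$$\xi=x_{n+1},\qquad\lambda_i=\nu_{i,n}/\beta,\qquad b=\beta-(t-nh),\qquad y=y_n+(t-nh)R+\int_{nh}^tf,$$
with $\nu_{i,n}=0$ for inactive indices. Then $y$ is continuous and $x'-y-bR=-\int_{nh}^tf$, and (5) and (6) follow.

Finally, fix $\beta$ and let $h\to0$. Then $\lambda$ is uniformly bounded and $b\to\beta$ uniformly. Along a subsequence, $(x,y)$ converges uniformly and $\lambda$ converges weakly-$*$. The limit satisfies $y'=f+R$, $x'=y+\beta R$ and $\lambda_ig_i(x)=0$, so it solves (2). □

The next lemma describes what happens during a shock. Its second part is a dynamic form of the least element property of complementarity problems [7].

**Lemma 2.2.** *Let $G$ be a symmetric positive definite matrix, let $\omega\ge0$, and let $\lambda\ge0$ and $b\ge0$ be bounded measurable functions on $[t_1,t_2]$, vector and scalar valued respectively. Put $\Lambda(t)=\int_{t_1}^t\lambda$ and $z=z^0+G\Lambda$, where $z^0$ is a vector. Assume that almost everywhere*
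$$\lambda_i>0\ \Longrightarrow\ (z+bG\lambda)_i\le\omega.\tag{8}$$

(i) *With a constant $K_G$ depending only on $G$,*
$$|\Lambda(t_2)|^2\le K_G\Big(-\int_{t_1}^{t_2}\langle z,\lambda\rangle+2\omega\sum_i\Lambda_i(t_2)\Big).$$

(ii) *If $G_{ij}\le0$ for $i\ne j$, and $\Lambda^*\ge0$ satisfies $z^0+G\Lambda^*\ge0$, then $\Lambda(t_2)\le\Lambda^*+\omega G^{-1}\mathbf 1$.*

*Proof.* (i) We first show that, regardless of (8),
$$|\Lambda(t_2)|^2\le K\sum_i\int|z_i|\lambda_i,\tag{9}$$
with $K$ depending only on $G$. By scaling and reparametrization, we may assume $[t_1,t_2]=[0,1]$ and $\sum_i\lambda_i=1$. If (9) were false, the integrals would tend to zero along a sequence. We may suppose that $\lambda$ converges weakly-$*$, that $\Lambda$ converges uniformly, and that each $z_i^0$ converges in $[-\infty,+\infty]$. In the limit, $\lambda_i=0$ when $z_i^0$ is infinite, and $z_i\lambda_i=0$ otherwise. Since $z_i'=(G\lambda)_i$ vanishes almost everywhere on $\{z_i=0\}$, we get $\langle\lambda,G\lambda\rangle=0$ almost everywhere. This contradicts $\sum_i\lambda_i=1$.

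Now put $D=-\int\langle z,\lambda\rangle$ and $S=\sum_i\Lambda_i(t_2)$. From (8),
$$\int b\langle\lambda,G\lambda\rangle\le D+\omega S,\qquad\sum_i\int z_i^+\lambda_i\le\omega S+K\int b\langle\lambda,G\lambda\rangle.$$
Therefore $\sum_i\int|z_i|\lambda_i=D+2\sum_i\int z_i^+\lambda_i\le(1+2K)(D+2\omega S)$, and (9) gives (i).

(ii) A positive definite symmetric matrix with nonpositive off-diagonal entries has a nonnegative inverse [7]. So $k=G^{-1}\mathbf 1$ has positive entries. Put $U=\Lambda-\Lambda^*-\omega k$. By (8), $\lambda_i>0$ implies $(G(U+b\lambda))_i\le0$. Let
$$\ell=\max_iU_i/k_i,\qquad\tilde\ell=\max_i(U_i+b\lambda_i)/k_i\ \ge\ \ell.$$
Consider a time at which (8) holds and $\ell>0$. If $i$ attains $\tilde\ell$, the sign condition gives $(G(U+b\lambda))_i\ge\tilde\ell\,(Gk)_i>0$, so $\lambda_i=0$. Hence $\tilde\ell=\ell$. Every index attaining $\ell$ therefore attains $\tilde\ell$ and satisfies $U_i'=\lambda_i=0$. Thus the Lipschitz function $\ell$ has zero derivative almost everywhere on $\{\ell>0\}$. Since $\ell(t_1)\le0$, we conclude that $\ell\le0$. □

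We can now pass to the limit.

**Theorem 2.3.** *For fixed data, every sequence of solutions of (2), or of (4), with $\beta\to0$ has a subsequence whose positions converge uniformly. Every such limit $x$ is a motion, and for each $t\in(0,\tau)$:*

(i) *there is $\kappa>0$, depending only on the constraints and the point $x(t)$, such that*
$$|x'(t+)|^2+\kappa\,|x'(t+)-x'(t-)|^2\le|x'(t-)|^2;$$

(ii) *if (3) holds at $x(t)$, then $x'(t+)=P_{T_C(x(t))}\,x'(t-)$.*

*Proof.* Index the objects of Lemma 2.1 by a superscript $j$. All the points $x^j(t)$ and $\xi^j(t)$ lie in a fixed ball. A partition of unity provides a $C^1$ vector field $W$ with $\langle W(\xi),\nabla g_i(\xi)\rangle\ge1$ for $\xi\in C$ in this ball and $i\in I(\xi)$. Then
$$\int_0^\tau\sum_i\lambda^j_i\le\int_0^\tau\langle W(\xi^j),R^j\rangle\le\int_0^\tau\langle W(x^j),(y^j)'-f\rangle+K\varepsilon^j\int_0^\tau\sum_i\lambda^j_i.$$
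The first integral on the right is bounded, by integration by parts and (5). Hence $(\lambda^j)$ is bounded in $L^1$, $(y^j)$ is bounded in variation, and $(x^j)'-y^j\to0$ in $L^1$.

By the theorems of Ascoli and Helly, along a subsequence $x^j\to x$ uniformly, $y^j\to y$ at every point, and $\lambda_i^j\,dt\to\mu_i$ weakly-$*$. We have $x(t)\in C$ and $x'=y$ almost everywhere. Equation (1) holds, and $\int g_i(x)\,d\mu_i=0$.

Fix $t\in[0,\tau)$. Put $v^+=y(t+)$, and $v^-=y(t-)$ if $t>0$, $v^-=v_0$ if $t=0$. Let $n_i=\nabla g_i(x(t))$ for $i\in I(x(t))$, and let $G$ be the Gram matrix of these vectors. Put $[t_1,t_2]=[\max(t-\delta,0),t+\delta]$. For small $\delta$ and large $j$, only the multipliers with $i\in I(x(t))$ can be nonzero on this interval. If $I(x(t))$ is empty, then $v^+=v^-$. Otherwise, define on $[t_1,t_2]$
$$\Lambda=\int_{t_1}^{\,\cdot}\lambda^j,\qquad u=v^-+\sum_i\Lambda_in_i,\qquad z_i=\langle n_i,u\rangle.$$
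The functions $b^j\lambda^j$ are uniformly bounded, by (5) and (7). Choosing first $\delta$ small and then $j$ large, we can thus make the quantities
$$\nabla g_i(\xi^j)-n_i,\qquad y^j-u,\qquad(x^j)'-u-b^j\sum_i\lambda_i^jn_i,\qquad u(t_2)-v^+$$
uniformly as small as we wish. By (6), condition (8) then holds with any prescribed $\omega>0$. Letting $\omega$ and these errors tend to zero, we find
$$\Lambda(t_2)\to\Lambda^\infty\ge0,\qquad v^+=v^-+\sum_i\Lambda_i^\infty n_i.$$
Since $-2\int\langle z,\lambda^j\rangle=|v^-|^2-|u(t_2)|^2$, Lemma 2.2(i) yields (i). At $t=0$ it yields $|v^+|\le|v_0|$. Together with $\langle v_0,v^+-v_0\rangle\ge0$, this gives $v^+=v_0$, so $x$ is a motion.

To prove (ii), write $w=P_{T_C(x(t))}v^-=v^-+\sum_i\Lambda_i^*n_i$. Here $\Lambda_i^*\ge0$, $\langle n_i,w\rangle\ge0$ and $\Lambda_i^*\langle n_i,w\rangle=0$. Lemma 2.2(ii) gives $\Lambda^\infty\le\Lambda^*$. Also $v^+\in T_C(x(t))$, because $x$ stays in $C$. Consequently
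$$|w-v^+|^2=\sum_i(\Lambda_i^*-\Lambda_i^\infty)\langle n_i,w-v^+\rangle\le0.\qquad\square$$

Property (i) is a weak form of Carnot's identity, which Moreau's law satisfies with equality and $\kappa=1$.

## 3. Nonexistence at an Obtuse Edge

We call $x_*\in C$ an *obtuse edge point* if exactly two constraints, say $g_1$ and $g_2$, are active at $x_*$ and $\langle\nabla g_1(x_*),\nabla g_2(x_*)\rangle>0$. Let $E$ be the set of points near $x_*$ at which $g_1=g_2=0$.

An *inelastic edge law* is a continuous map $L(x,v)$, defined for $x\in E$ and $v\in-T_C(x)$, which is positively homogeneous in $v$ and satisfies
$$L(x,v)\in\partial T_C(x),\qquad L(x,v)-v\in-N_C(x),\qquad|L(x,v)|\le|v|.$$
The first condition says that the particle does not rebound from both faces at once. Let $(\mathcal P_L)$ be the problem obtained from $(\mathcal P)$ by requiring instead $x'(t+)=L(x(t),x'(t-))$ whenever $x(t)\in E$. The choice $L(x,v)=P_{T_C(x)}v$ is an inelastic edge law and gives back $(\mathcal P)$.

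We need the classical energy estimate.

**Lemma 3.1.** *Every solution of $(\mathcal P_L)$ satisfies $|x'(t\pm)|\le|x'(t_0+)|+\int_{t_0}^t|f|$ for $0\le t_0<t<\tau$.*

*Proof.* For the function $u=x'$ of bounded variation, we have $d|u|^2=\langle u^++u^-,du\rangle$. If $g_i(x(t))=0$ and $u^+(t)=u^-(t)$, then $g_i\circ x$ is differentiable at its minimum point $t$, so $\langle\nabla g_i(x(t)),u(t)\rangle=0$. The nonatomic parts of the $\mu_i$ therefore contribute nothing to $d|u|^2$. Each atom contributes $|u^+|^2-|u^-|^2\le0$. Thus $d|u|^2\le2|f||u|\,dt$, and the estimate follows from the Gronwall type lemma [6, Lemme A.5]. □

Translate $x_*$ to $0$, and normalize $g_1,g_2$ so that the $n_i=\nabla g_i(0)$ are unit vectors. Put $c=\langle n_1,n_2\rangle\in(0,1)$ and $s=\sqrt{1-c^2}$. Define the unit vector $e\perp n_2$ by $n_1=se+cn_2$. Let $P_i$ be the orthogonal projection onto $n_i^\perp$, and fix the incoming velocity
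$$v=\frac c{2s}\,e-n_2.$$
A direct computation gives
$$\langle n_1,v\rangle=-\frac c2,\qquad\langle n_2,v\rangle=-1,\qquad\langle n_2,P_1v\rangle=\frac{c^2}2-1<0,\tag{10}$$
$$P_2v=w_De,\qquad P_2P_1v=w_Se,\qquad P_2P_1e=c^2e,\tag{11}$$
where $w_D=c/(2s)$ and $w_S=w_D+cs/2$.

The vector $L(0,v)$ lies in $v+\mathbb R_+n_1+\mathbb R_+n_2$, so its $e$-component is at least $w_D>0$. Its $n_2$-component is nonnegative. Hence $\langle n_1,L(0,v)\rangle>0$, and the condition $L(0,v)\in\partial T_C(0)$ forces $L(0,v)=w_Ee$ for some $w_E\ge w_D$.

A passage near the edge will be of type S, D or E according as its first contact is with face 1 alone, with face 2 alone, or with the edge. We single out one type as *regular*:

- if $w_E<w_S$, the regular type is S, and we put $\Pi=P_2P_1$ and $\sigma=-1$;
- if $w_E\ge w_S$, the regular type is D, and we put $\Pi=P_2$ and $\sigma=1$.

Moreau's law has $w_E=w_D$ and falls under the first case. In both cases, type E is irregular and $\Pi e\in\{c^2e,e\}$. Moreover, for each of the two irregular types, the corresponding velocity among $w_Se,w_De,w_Ee$ equals $\Pi v+\alpha\sigma e$ with $\alpha>0$.

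We shall look at solutions on small scales. Write $x=\varepsilon X$ and make an increasing affine change of time $t\mapsto\theta$. By homogeneity, $X$ solves a problem of the same kind, with constraints $g_i^\varepsilon(X)=g_i(\varepsilon X)/\varepsilon$, edge law $L(\varepsilon X,\cdot)$ and a rescaled force $F$.

Suppose that $X$, $X'$ and $F$ are bounded independently of the small number $\varepsilon$. Then only the first two constraints can be active, $\nabla g_i^\varepsilon(X)=n_i+O(\varepsilon)$ and $\nabla^2g_i^\varepsilon(X)=O(\varepsilon)$. Since $c>0$, all the products $\langle\nabla g_i^\varepsilon(X),\nabla g_j^\varepsilon(X)\rangle$ with $i,j\in\{1,2\}$ are positive. So (1) shows that $\varphi_i=g_i^\varepsilon(X)$ satisfies, in the sense of measures,
$$\varphi_i''\ge\langle n_i,F\rangle-K\varepsilon,\qquad i=1,2.\tag{12}$$

Introduce the reference arcs
$$A_\varepsilon^-(\theta)=\theta v+\tfrac12\sqrt\varepsilon\,\theta^2n_2,\qquad A_\varepsilon^+(\theta)=\theta\,\Pi v+\tfrac12\sqrt\varepsilon\,\theta^2n_2.$$
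For a pair $z=(p,q)$ of vectors, write $\|z\|=|p|+|q|$ and $\Pi z=(\Pi p,\Pi q)$.

**Lemma 3.2.** *There are constants $\delta_0,K_0>0$ and a nondecreasing function $\varpi$, with $\varpi(r)\ge r$ and $\varpi(0+)=0$, such that the following holds. Let $z=(p,q)$ and $\varepsilon>0$ satisfy $\sqrt\varepsilon+\|z\|\le\delta_0$. Let $X$ be a rescaled solution with $F=\sqrt\varepsilon\,n_2$ on $[-1,1]$, whose position and velocity at $\theta=-1$ are those of $A_\varepsilon^-(\theta)+p+\theta q$. Then $X$ makes a passage of type S, D or E, and near $\theta=1$ it follows an arc $A_\varepsilon^+(\theta)+\hat p+\theta\hat q$. This arc satisfies all constraints strictly for $1\le\theta\le2$. Moreover, with $\hat z=(\hat p,\hat q)$:*

(i) *if the passage is regular, then $\|\hat z-\Pi z\|\le K_0\sqrt\varepsilon\,\|z\|$;*

(ii) *if it is irregular, then $\|\hat z-(0,\alpha\sigma e)\|\le\varpi(\|z\|)$, where $\alpha>0$ is the number attached to its type;*

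(iii) *if $p=0$, the passage is of type E; if $|p-a\sigma e|\le\delta_0a$ for some $a>0$, it is regular.*

*Proof.* Put $\eta=\sqrt\varepsilon+\|z\|$. Lemma 3.1 bounds $X$ and $X'$ on $[-1,1]$. Since $\langle n_i,F\rangle\ge c\sqrt\varepsilon$, inequality (12) shows that the nonnegative functions $\varphi_1,\varphi_2$ are strictly convex. Each face is therefore touched at most once. Away from these contacts, $X$ follows free arcs
$$Y+\theta V+\tfrac12\sqrt\varepsilon\,\theta^2n_2,$$
the first of which has $(Y,V)=(p,v+q)$.

Along the first arc, $g_i^\varepsilon$ has derivative $\langle n_i,v\rangle+O(\eta)<0$, and its value at $\theta=0$ is $\langle n_i,p\rangle+O(\varepsilon|p|^2)$. It thus has exactly one zero,
$$\theta_i=\frac{\langle n_i,p\rangle}{|\langle n_i,v\rangle|}+O(\eta|p|).$$
The type is S, D or E according as $\theta_1<\theta_2$, $\theta_1>\theta_2$ or $\theta_1=\theta_2$. If $p=0$, both times are zero. If $|p-a\sigma e|\le\delta_0a$, then $\theta_1-\theta_2=2\sigma sa/c+O(\delta_0a)$, which has the sign of $\sigma$ for small $\delta_0$. This proves (iii).

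In type E there is no further contact. In type D the outgoing velocity is $w_De+O(\eta)$. Then $\varphi_1'=sw_D+O(\eta)>0$, and by convexity face 1 is never touched. In type S the outgoing velocity is $P_1v+O(\eta)$ and $\varphi_2(\theta_1)=O(|p|)$. By (10), face 2 is then reached at a time $O(|p|)$, at which face 1 is no longer active.

In every case, $\varphi_i(1)>0$ and $\varphi_i'(1)>0$. The functions $g_i^\varepsilon$ remain convex along the continuation of the last arc, so they stay positive on $[1,2]$.

Consider now a contact with face $i$ alone. It occurs at a time $\theta_*=O(|p|)$ and at a point of norm $O(|p|)$. The velocity $V+\sqrt\varepsilon\,\theta_*n_2$ is projected onto the tangent hyperplane there, by a projection equal to $P_i+O(\varepsilon|p|)$. So the next arc has
$$\tilde V=P_iV+O(\sqrt\varepsilon\,|p|).$$
The contact condition gives $\langle n_i,Y+\theta_*V\rangle=O(\sqrt\varepsilon\,|p|^2)$. By continuity of the position,
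$$\tilde Y=Y+\theta_*(V-\tilde V)=P_iY+O(\sqrt\varepsilon\,|p|^2).$$
Consequently, up to an error $O(\sqrt\varepsilon\,|p|)$, the coefficients $(\hat p,\Pi v+\hat q)$ of the last arc are $P_2P_1(p,v+q)$ in type S and $P_2(p,v+q)$ in type D. This proves (i), and also (ii) for these two types.

In type E, the contact time and the contact point are $O(\|z\|)$, and the incoming velocity is $v+O(\|z\|)$. Hence $\hat p=O(\|z\|)$. By continuity of $L$, we have $\Pi v+\hat q\to w_Ee$ as $\|z\|\to0$, uniformly in $\varepsilon$. This completes the proof of (ii). □

We next arrange infinitely many passages accumulating at $t=0$. Forces that oscillate in this way are familiar from the nonuniqueness examples in [3, 15]. Here they are tuned so that, near $t=0$, an irregular passage makes all later ones regular, while a passage preceded only by regular ones must be irregular. These two rules are incompatible, as in Yablo's paradox [16].

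**Theorem 3.3.** *Let $x_*$ be an obtuse edge point and $L$ an inelastic edge law. There is $f\in C^\infty(\mathbb R;\mathbb R^d)$, vanishing for $t\le0$, such that $(\mathcal P_L)$ with $x_0=x_*$ and $v_0=0$ has no solution on $[0,\tau]$ for any $\tau>0$. The force may be chosen in any prescribed Gevrey class of order greater than one. In particular, this applies to $(\mathcal P)$.*

*Proof.* *Construction of the force.* Choose positive numbers $\varepsilon_k$, $k\ge1$, such that, with $\chi_k=\varepsilon_{k+1}/\varepsilon_k$,
$$\varepsilon_k\le\exp(-2^{k^2}),\qquad\varpi(\sqrt{\chi_k})\le\exp(-k^2).\tag{13}$$
In particular, $\sqrt{\varepsilon_k}$ and $\sqrt{\chi_k}$ are at most $\exp(-k^2)$. *Stage $k$* is the time interval
$$t=2^{-k}(\theta+4),\qquad-\tfrac32\le\theta\le1.$$
Stage $k+1$ immediately precedes stage $k$, and its local time is $2\theta+4$.

Take a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,-\frac32]$ and equals $1$ on $[-1,\infty)$. Define
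$$\bar X_k(\theta)=\begin{cases}(1-\psi(\theta))\,\chi_kA^+_{\varepsilon_{k+1}}(2\theta+4)+\psi(\theta)A^-_{\varepsilon_k}(\theta),&-\frac32\le\theta\le0,\\ A^+_{\varepsilon_k}(\theta),&0\le\theta\le1.\end{cases}$$
Let $F_k=\bar X_k''$ for $\theta\ne0$, and $F_k(0)=\sqrt{\varepsilon_k}\,n_2$. Thus $F_k$ is constant on $[-1,1]$. Put $f(t)=4^k\varepsilon_kF_k(\theta)$ on stage $k$. Extend $f$ by zero for $t\le0$ and by its last value after stage 1.

The pieces join smoothly. Each derivative of $F_k$ is bounded uniformly in $k$, so (13) shows that all derivatives of $f$ tend to zero at $t=0$. Hence $f\in C^\infty$.

Given $\delta>0$, we may take $\psi$ of Gevrey order $1+\delta$ (see [8, Chapter 1]). The inequality $2^{kl}\le(l!)^\delta\exp(\delta2^{k/\delta})$ then gives, on stage $k$,
$$|f^{(l)}|\le K^{l+1}(l!)^{1+2\delta}\;4^k\varepsilon_k\exp(\delta2^{k/\delta}).$$
The factor depending on $k$ is bounded by (13), so $f$ has Gevrey order $1+2\delta$.

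Suppose now that $x$ solves $(\mathcal P_L)$ on some $[0,\tau]$. For large $k$, put $X_k(\theta)=\varepsilon_k^{-1}x(2^{-k}(\theta+4))$. This is a rescaled solution with force $F_k$.

*Lemma 3.2 applies at every large $k$.* The integral of $|f|$ over stage $i$ is $O(2^i\varepsilon_i)$. By Lemma 3.1, the position and velocity of $X_k$ at $\theta=-\frac32$ are $O(\chi_k)$, and
$$|X_k(\theta)|+|X_k'(\theta\pm)|\le K\big(\chi_k+\theta+\tfrac32\big)\qquad\text{on }[-\tfrac32,-1].\tag{14}$$
The same bound holds for $\bar X_k$. Integrating (12) twice, we get, uniformly on this interval,
$$g_i^{\varepsilon_k}(X_k(\theta))\ge\langle n_i,\bar X_k(\theta)\rangle-K(\chi_k+\varepsilon_k)=\psi(\theta)\,\theta\,\langle n_i,v\rangle+o(1).$$
Fix $\theta_0\in(-\frac32,-1)$. By (10), for large $k$ there is no contact on $[\theta_0,-1]$. So $X_k-\bar X_k=p_k+\theta q_k$ there, for some pair $z_k=(p_k,q_k)$ determined by the state at $\theta=-1$. Evaluating (14) at $\theta_0$ gives $\limsup_k\|z_k\|\le K(\theta_0+\frac32)$. As $\theta_0$ is arbitrary, $z_k\to0$. Lemma 3.2 therefore applies for all large $k$, and it provides bounded pairs $\hat z_k=(\hat p_k,\hat q_k)$.

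*There is no contact between passages.* For $\theta\in[-\frac32,-1]$, put $\vartheta=2\theta+4\in[1,2]$ and
$$Z=\chi_k\big(A^+_{\varepsilon_{k+1}}(\vartheta)+\hat p_{k+1}+\vartheta\hat q_{k+1}\big),\qquad\Delta=A^-_{\varepsilon_k}(\theta)-\chi_kA^+_{\varepsilon_{k+1}}(\vartheta).$$
The unconstrained trajectory issued from the state of $X_k$ at $-\frac32$ is $Z+\psi\Delta$. Lemma 3.2, applied to stage $k+1$, gives $g_i^{\varepsilon_k}(Z)>0$.

Since $\Delta=\theta v+o(1)$, we have $\langle\nabla g_i^{\varepsilon_k},\Delta\rangle>0$ on the segment from $Z$ to $Z+\Delta$, for large $k$. Thus $g_i^{\varepsilon_k}(Z+\psi\Delta)>0$, and $X_k$ coincides with this trajectory. It follows that
$$z_k=\chi_kB\hat z_{k+1},\qquad\text{where }B(p,q)=(p+4q,2q),\quad\|B\|\le6.\tag{15}$$
In particular, $\|z_k\|\le K\chi_k\le\sqrt{\chi_k}$ for large $k$. So $\varpi(\|z_k\|)\le\exp(-k^2)$, by (13).

*An irregular passage makes the later ones regular.* Consider the cone
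$$\mathcal K=\{(a\sigma e,a'\sigma e):\ a>0,\ 0\le a'\le a\}.$$
It is invariant under $B\Pi$, and $\|B\Pi\zeta\|\ge c^2\|\zeta\|$ for $\zeta\in\mathcal K$. Choose $Q\ge6(1+2K_0)/c^2$ such that $Q\ge1/\alpha$ for both irregular types. Set
$$d_k=\sum_{i>k}Q^{i-k}\exp(-i^2).$$
Then $d_k\to0$ and $d_{k-1}=Q(d_k+\exp(-k^2))$. Call $z_k$ *aligned* if $\|z_k-\zeta\|\le d_k\|\zeta\|$ for some $\zeta\in\mathcal K$. Fix $k_0$ so large that all the preceding conclusions hold for $k\ge k_0$, together with $2d_k\le\min(\delta_0,1)$ and $K_0\sqrt{\varepsilon_k}\le1$.

Suppose that passage $k>k_0$ is irregular. By (15) and Lemma 3.2(ii), $z_{k-1}$ is within $6\chi_{k-1}\exp(-k^2)$ of
$$\chi_{k-1}\alpha\,(4\sigma e,2\sigma e)\in\mathcal K,$$
whose norm is $6\alpha\chi_{k-1}$. Hence $z_{k-1}$ is aligned.

Suppose next that $k>k_0$ and that $z_k$ is aligned, with associated vector $\zeta=(a\sigma e,a'\sigma e)$. Then $|p_k-a\sigma e|\le2d_ka\le\delta_0a$, so passage $k$ is regular by Lemma 3.2(iii). Lemma 3.2(i) and (15) now give
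$$\|z_{k-1}-\chi_{k-1}B\Pi\zeta\|\le6\chi_{k-1}\big(d_k+2K_0\exp(-k^2)\big)\|\zeta\|\le d_{k-1}\|\chi_{k-1}B\Pi\zeta\|.$$
So $z_{k-1}$ is aligned as well.

By induction, if passage $j>k_0$ is irregular, then every passage $k$ with $k_0<k<j$ is regular. There is therefore at most one irregular passage with index greater than $k_0$.

*The contradiction.* Choose $k_1>k_0$ such that all passages $k\ge k_1$ are regular. By (15) and Lemma 3.2(i), we have $\varepsilon_k\|z_k\|\le12\,\varepsilon_{k+1}\|z_{k+1}\|$ for $k\ge k_1$. Hence, by (13),
$$\varepsilon_{k_1}\|z_{k_1}\|\le12^{\,k-k_1}\varepsilon_k\|z_k\|\longrightarrow0\qquad(k\to\infty).$$
Thus $z_{k_1}=0$. By Lemma 3.2(iii), passage $k_1$ is of type E, which is irregular. This contradicts the choice of $k_1$. □

Combining the two sections, we obtain the announced characterization.

**Theorem 3.4.** *Let $C\subset\mathbb R^d$ be defined by finitely many $C^2$ inequalities whose active gradients are linearly independent at every point of $C$. The following assertions are equivalent:*

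(i) *the angle condition (3) holds at every point of $C$;*

(ii) *for all data, every uniform cluster point, as $\beta\to0$, of the positions given by (2) solves $(\mathcal P)$;*

(iii) *for all data, the same is true of the scheme (4) with $0<h\le\beta\to0$;*

(iv) *$(\mathcal P)$ has a solution for all data;*

(v) *for every $x_0\in C$ and every $C^\infty$ force, $(\mathcal P)$ with $v_0=0$ has a solution for some $\tau>0$.*

*Proof.* By Theorem 2.3, (i) implies (ii) and (iii). Each of these implies (iv), since cluster points exist by Lemma 2.1 and Theorem 2.3. Clearly (iv) implies (v).

Suppose that (3) fails at $\bar x$ for the indices $i,j$. The map $(g_l)_{l\in I(\bar x)}$ is a submersion at $\bar x$. So there are points of $C$ arbitrarily close to $\bar x$ at which exactly $i$ and $j$ are active. Those close enough are obtuse edge points, and Theorem 3.3 shows that (v) fails. □

Existence under (3) is due to Paoli [13], as recalled above. Its converse already has consequences for elementary mechanical systems.

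**Proposition 3.5.**

(i) *In a bounded convex polygon, $(\mathcal P)$ is solvable for all data if and only if the polygon is a rectangle or a triangle with no obtuse angle.*

(ii) *Let three equal discs of unit mass be at rest in the plane. Suppose that the second touches the other two, and that the angle formed at its centre by their centres lies in $(\pi/3,\pi/2)$. There are $C^\infty$ forces, depending only on time, under which no motion of the discs obeys Moreau's law on any interval $[0,\tau]$.*

*Proof.* (i) Condition (3) means that every exterior angle is at least $\pi/2$. These angles add up to $2\pi$, so Theorem 3.4 gives the claim.

(ii) For discs of diameter one and centres $q_1,q_2,q_3$, the constraints are $g_{ij}=|q_i-q_j|^2-1$. Their active gradients are always independent, because the contact graph is a forest or an equilateral triangle. In the given position, exactly $g_{12}$ and $g_{23}$ are active, and
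$$\langle\nabla g_{12},\nabla g_{23}\rangle=4\langle q_1-q_2,q_3-q_2\rangle>0.$$
Theorem 3.3 applies. □

**Conclusion.** For $C^2$ constraints with independent active gradients, the first order dissipative system and its proximal discretization recover Moreau's law in exactly those domains where his problem is solvable for all data. In the other domains no approximation method can do so for all data, since a smooth force may leave no solution to approximate. A different continuous, homogeneous inelastic law on the edge does not remove this difficulty, whereas the multivalued law expressed by Theorem 2.3 always admits a motion. We have not treated positive restitution coefficients, dependent active constraints, or infinite-dimensional problems such as the wave equation with an obstacle. It would also be of interest to identify the smallest multivalued corner law for which existence holds for all forces.

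## References

[1] F. Alvarez, H. Attouch, J. Bolte, P. Redont: A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Application to optimization and mechanics, J. Math. Pures Appl. 81 (2002) 747–779.

[2] H. Attouch, P.-E. Maingé, P. Redont: A second-order differential system with Hessian-driven damping; application to non-elastic shock laws, Differ. Equ. Appl. 4 (2012) 27–65.

[3] P. Ballard: The dynamics of discrete mechanical systems with perfect unilateral constraints, Arch. Ration. Mech. Anal. 154 (2000) 199–274.

[4] F. Bernicot, A. Lefebvre-Lepot: Existence results for nonsmooth second-order differential inclusions, convergence result for a numerical scheme and application to the modeling of inelastic collisions, Confluentes Math. 2 (2010) 445–471.

[5] F. Bernicot, J. Venel: Existence of solutions for second-order differential inclusions involving proximal normal cones, J. Math. Pures Appl. 98 (2012) 257–294.

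[6] H. Brézis: Opérateurs Maximaux Monotones, Math. Stud. 5, North-Holland, Amsterdam (1973).

[7] R. W. Cottle, J.-S. Pang, R. E. Stone: The Linear Complementarity Problem, Academic Press, Boston (1992).

[8] L. Hörmander: The Analysis of Linear Partial Differential Operators I, Springer, Berlin (1983).

[9] P.-E. Maingé, A. Moudafi: A proximal method for maximal monotone operators via discretization of a first order dissipative dynamical system, J. Convex Analysis 14(4) (2007) 869–878.

[10] M. D. P. Monteiro Marques: Differential Inclusions in Nonsmooth Mechanical Problems: Shocks and Dry Friction, Birkhäuser, Basel (1993).

[11] J. J. Moreau: Standard inelastic shocks and the dynamics of unilateral constraints, in: Unilateral Problems in Structural Analysis, CISM Courses and Lectures 288, Springer, Vienna (1985) 173–221.

[12] L. Paoli: Continuous dependence on data for vibro-impact problems, Math. Models Methods Appl. Sci. 15 (2005) 53–93.

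[13] L. Paoli: Time-stepping approximation of rigid-body dynamics with perfect unilateral constraints. I: The inelastic impact case, Arch. Ration. Mech. Anal. 198 (2010) 457–503.

[14] L. Paoli, M. Schatzman: Penalty approximation for nonsmooth constraints in vibroimpact, J. Differential Equations 177 (2001) 375–418.

[15] M. Schatzman: A class of nonlinear differential equations of second order in time, Nonlinear Anal. 2 (1978) 355–373.

[16] S. Yablo: Paradox without self-reference, Analysis 53 (1993) 251–252.
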